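\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\T}{^{\top}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\textbf{Plasticity windows, saddle escape, and interference beyond onset in deep linear networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once a deep network has begun to learn a new item, can plasticity stay confined to some of its levels, and what is lost if learning is fast? Bindra and Panwar showed that the onset gradient of a deep linear network occupies a contiguous window of levels, which is empty when both input and outcome are novel. We follow both cases for all time under gradient flow. For arbitrary weights, a nonempty window immediately expands to the whole network and remains full at all but isolated times. For a doubly novel item of strength $\sigma$ at depth $L\ge3$, we prove a trade-off that covers every weight perturbation of size $\eps$. Either learning takes time at least $(1-o(1))\eps^{-(L-2)}/((L-2)\sigma)$, or the final interference exceeds the energy of the weakest old mode, however many spare units are available. In balanced networks we find the least interference of fast learning, which is more than twice that energy; both this value and the time constant are optimal. For generic strength and almost every perturbation direction, a balanced network learns the item in logarithmic time and loses exactly one old mode. We compute the limiting input--output map and show that the most vulnerable singular value is $(L-2)\sigma/\sqrt{L-1}$. Under sufficiently strong replay, every trajectory is slow.
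\end{abstract}

\section{Introduction}

A network that is trained on a new association may lose those it already holds \citep{mccloskey1989}. In a hierarchy, the extent of this loss depends on which levels adapt. \citet{bindra2026} gave an exact account of the first instant of adaptation in deep linear networks. Their plasticity-window theorem (Theorem~1 there) identifies the levels with nonzero gradient as an interval. In a balanced network this interval is the bottom level for a novel input, the top level for a novel outcome, and empty when both are novel. Forgetting, however, accumulates over a whole trajectory. This raises a further question: \emph{what becomes of the window after onset, and what must a network give up to learn an item whose window is empty?}

Three lines of work provide partial answers. \citet{bindra2026} show by example that a window can widen, and solve the dynamics for a novel input whose error lies on one mode. For an empty window at depth $L\ge3$, their Theorem~6 shows that directions of negative curvature disturb old outputs to first order, and computes the escape time along one aligned, interference-free family of trajectories. It does not decide whether that disturbance persists, or whether some other trajectory is both fast and harmless. In the theory of saddle escape, power-law plateaus are known near the origin \citep{saxe2014,jacot2021}, for networks with several small layers \citep{rawal2026}, and near certain sparse saddles \citep{kumar2025b}. In the theory of fine-tuning, conservation laws give endpoints or error bounds for networks with scalar output \citep{shachaf2021,kumar2022}, where an outcome cannot be orthogonal to a learned one.

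Here we replace the onset statements by statements about entire trajectories. There are three main results.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{The window is all or none} (Theorem~\ref{thm:window}). For arbitrary widths and weights, either no level ever moves or all levels are plastic at all but isolated times. The result extends to generic finite step sizes and to piecewise-linear networks within an activation pattern.
\item \textbf{A sharp speed--interference trade-off at the empty window} (Theorem~\ref{thm:tradeoff}). Every perturbation that beats the aligned escape time by any fixed factor ends with interference of order one. Balance is not required. With balance, the bounds on time and on interference both have optimal constants.
\item \textbf{Item strength selects the lost mode} (Theorem~\ref{thm:mode}). A generic perturbation overwrites one old mode and preserves the others. We identify that mode, the escape time and the final map.
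\end{enumerate}
Table~\ref{tab:summary} compares these results with the earlier ones. Theorem~\ref{thm:window}a is proved in the main text, and the remaining proofs are in the Supplementary Information (SI).

\begin{table}[!htbp]
\centering\footnotesize
\caption{Results and their scope. The assumptions are defined in Section~\ref{sec:setting}.}
\label{tab:summary}
\begin{tabular}{@{}p{0.14\textwidth}p{0.14\textwidth}p{0.29\textwidth}p{0.34\textwidth}@{}}
\toprule
Result & Scope & \citet{bindra2026} & This paper\\
\midrule
Theorem~\ref{thm:window} & A0 & window at given weights & window along every trajectory\\
Proposition~\ref{prop:B} & A0--A2 & type-B cost in closed form for one mode or weak items & sharp lower bound on distortion, for any modes and strength\\
Theorem~\ref{thm:tradeoff} & A0, A1$'$; A1--A2 for (b) & first-order disturbance; time along the aligned path & final interference and time for all perturbations\\
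Theorem~\ref{thm:mode} & A0--A2 & random perturbations simulated & explicit time and endpoint\\
\bottomrule
\end{tabular}
\end{table}

\section{Setting and novelty geometry}
\label{sec:setting}

\paragraph{Network, loss and window}
The network is $f(z)=W_{L:1}z$, where $L\ge2$, $W_l\in\R^{n_l\times n_{l-1}}$, $W_{b:a}=W_b\cdots W_a$, and empty products are identities. For a new item $(x,y)$ put
\[
e=y-f(x),\qquad \ell=\tfrac12\norm{e}^2,\qquad h_l=W_{l:1}x,\qquad \beta_l=W_{L:l+1}\T e .
\]
We take $\norm{x}=1$; any other nonzero input reduces to this case on dividing $x$ and $y$ by $\norm{x}$ and multiplying time by $\norm{x}^2$. The item's \emph{strength} is $\sigma=\norm{y}$, and $\ell_0=\sigma^2/2$ is the loss of the zero output. Gradient flow is
\begin{equation}\label{eq:flow}
\dot W_l=-\nabla_{W_l}\ell=\beta_lh_{l-1}\T .
\end{equation}
The \emph{window} at time $t$ is the set of levels at which this gradient is nonzero. By Theorem~1 of \citet{bindra2026}, for $e\ne0$ it runs from the lowest $l$ with $\beta_l\ne0$ to the highest $l$ with $h_{l-1}\ne0$. Matrices carry the operator norm, and tuples $W=(W_1,\dots,W_L)$ the Euclidean norm. Positive constants $c,C$ may change between lines and never depend on $t$ or $\eps$.

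\paragraph{Assumptions}
Let $W^0$ be the previously trained weights and $f^0$ their map.
\begin{itemize}[leftmargin=2.6em,itemsep=0pt]
\item[A0] The network is linear and has no biases.
\item[A1] Balance: $(W^0_{l+1})\T W^0_{l+1}=W^0_l(W^0_l)\T$ for $l<L$.
\item[A2] Simple spectrum: $W^0_{L:1}$ has a compact singular value decomposition $USV\T=\sum_{j=1}^ks_ju_jv_j\T$ with $s_1>\dots>s_k>0$.
\item[A3] Spare units: $n_l>k$ for $0<l<L$.
\item[A1$'$] Matched subspaces: $W^0_l=R_lA_lR_{l-1}\T$, where each $R_l$ has $k$ orthonormal columns, each $A_l$ is invertible, $R_0=V$, $R_L=U$, and $A_L\cdots A_1=S$ is diagonal with $s_1\ge\dots\ge s_k>0$.
\end{itemize}
A0--A3 are the assumptions of \citet{bindra2026}. By their Lemma~S3, A1--A2 imply A1$'$ with $A_l=S^{1/L}$. Condition A1$'$ itself allows arbitrary imbalance within the learned subspaces.

\paragraph{Novelty types and interference}
Following the same paper, an item with $x\perp\spn V$ and $y\neq0$ is of \emph{type B} if $y\in\spn U$, and of \emph{type D} (doubly novel) if $y\perp\spn U$. We measure interference by
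\[
\I(t)=\max\big\{\norm{f_t(z)-f^0(z)}^2:\ z\in\spn V,\ \norm{z}=1\big\}.
\]
The squared change summed over any orthonormal basis of $\spn V$ is at least $\I$, with equality when the change has rank one. Our lower bounds on $\I$ and the examples attaining them therefore apply to that sum as well. For $s>0$, define $q(s)>0$ and $\Phi(s)$ by
\begin{equation}\label{eq:q}
q\,(1+q^2)^{(L-1)/2}=\frac{\sigma}{s},\qquad
\Phi(s)=s^2+\frac{\sigma^2}{q(s)^2}=s^2\Big[1+\big(1+q(s)^2\big)^{L-1}\Big]>2s^2 .
\end{equation}
The root $q$ is the one in the single-mode law of \citet[Theorem~4d]{bindra2026}.

\section{The plasticity window beyond onset}

\begin{theorem}[All-or-none window]\label{thm:window}
Assume A0, and run gradient flow from arbitrary weights.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] (Dichotomy.) An empty onset window stays empty. If the onset window is nonempty, the window equals $\{1,\dots,L\}$ at all but finitely many times in each bounded interval. In particular, it is full for all sufficiently small $t>0$.
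\item[(b)] (Exact fit.) If the onset window is neither empty nor full, the weights converge exponentially to a point with $f(x)=y$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
For later use we treat the more general flow $\dot W_l=\Gamma_l\beta_lh_{l-1}\T$ with constant matrices $\Gamma_l\succ0$. An empty window is an equilibrium, so suppose the trajectory is not stationary. Write $f=f(x)$ and $g=\ip{e}{f}$. At every level,
\begin{equation}\label{eq:g}
g=\ip{\beta_l}{h_l}=\beta_l\T W_lh_{l-1},\qquad \frac{d}{dt}\tr\big(W_l\T\Gamma_l^{-1}W_l\big)=2g .
\end{equation}
Since $g\le\sigma^2/4$, the flow exists for all $t\ge0$. The window is full whenever $g\ne0$, and $g$ is real-analytic on the maximal interval of existence. It therefore suffices to exclude $g\equiv0$.

Suppose $g\equiv0$. By \eqref{eq:g} the weights are bounded, so the trajectory also extends to all negative times. Put $\phi=\norm{f}$. Then $\ell=\ell_0-\phi^2/2$, so $\phi$ is strictly increasing on $\R$ and hence positive. For $t\le0$ we have $\norm{e(t)}\ge\norm{e(0)}>0$, and therefore
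\[
\norm{\nabla\ell}\ge\norm{e}\norm{h_{L-1}}\ge c\phi,\qquad
\phi\dot\phi=-\dot\ell\ge c\norm{\nabla\ell}^2 .
\]
It follows that $\dot\phi\ge c\phi$ and $\dot\phi\ge c\norm{\dot W}$. Thus, as $t\to-\infty$, $\phi$ decays exponentially and the weights converge to an equilibrium $W^*$, with $\norm{W(t)-W^*}\le C\phi(t)$.

Mark values at $W^*$ by a star. Since $h_L^*=0$, there is a least $j\ge1$ with $h_j^*=0$. The gradient $-\beta_j^*(h_{j-1}^*)\T$ vanishes, so $\beta_j^*=0$ as well. Differentiating $h_j$ gives
\[
\dot h_j=K\beta_j,\qquad K=\sum_{l\le j}\norm{h_{l-1}}^2\,W_{j:l+1}\Gamma_lW_{j:l+1}\T,\qquad K^*\succeq\norm{h^*_{j-1}}^2\,\Gamma_j\succ0 .
\]
For $t\le0$, each of $h_j$, $\beta_j$ and $K-K^*$ is $O(\phi)$, while $\phi\le C\norm{h_j}$. Hence $Q=h_j\T(K^*)^{-1}h_j$ lies between $c\phi^2$ and $C\phi^2$, and
\[
\dot Q=2g+2h_j\T(K^*)^{-1}(K-K^*)\beta_j=O(\phi^3).
\]
So $|\frac{d}{dt}\ln Q|\le C\phi$, which is integrable on $(-\infty,0]$. This contradicts $Q\to0$.
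\end{proof}

Differentiating the gradient at onset would not prove the theorem. For $L=3$, $x=W_1=1$, $W_2=(1,0)\T$, $W_3=\begin{psmallmatrix}1&1\\0&1\end{psmallmatrix}$ and $y=(1,\frac12)\T$, the onset window is $\{2,3\}$ and $\beta_1(0)=\dot\beta_1(0)=0$. Nor does the theorem hold for all multilinear models. For $f=\frac b2(uv\T+vu\T)y$, the set $\{b=1,\ u=v,\ \norm{u}=1\}$ is invariant under gradient flow. On it, $u$ follows the rule of \citet{oja1982}, $\dot u=\frac12(u\T y)(I-uu\T)y$, while the factor $b$ never moves.

\begin{corollary}[Finite steps and piecewise-linear networks]\label{cor:ext}
\leavevmode
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] Assume A0 and a nonempty onset window. There is an integer $N$ such that, for all but countably many constant step sizes, gradient descent has a full window at every step $n\ge N$.
\item[(b)] Consider a fully connected, bias-free ReLU or leaky-ReLU network with linear readout. Suppose that at onset all hidden pre-activations at $x$ are nonzero and some level has nonzero gradient. Under gradient flow, until a pre-activation first vanishes, all levels have nonzero gradient at all but isolated times.
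\end{enumerate}
\end{corollary}

\section{Interference and learning dynamics}

\subsection{Input-side novelty}

A type-B item starts with the window $\{1\}$, where learning is harmless. The widening of this window always has a lasting cost.

\begin{proposition}[Type B, any number of modes]\label{prop:B}
Assume A0--A2 and a type-B item, and let $s=\max\{s_j:u_j\T y\ne0\}$. Gradient flow from $W^0$ converges to an exact fit, and
\[
\max_{0\ne z\in\spn V}\frac{\norm{f_\infty(z)}}{\norm{f^0(z)}}\ \ge\ \big(1+q(s)^2\big)^{(L-1)/2}>1 .
\]
Equality holds when $y$ lies on a single mode.
\end{proposition}

\subsection{Doubly novel items}

For a type-D item, $W^0$ is an equilibrium and learning must be seeded by residual weights. An \emph{$\eps$-perturbation} is any initial point with $\max_l\norm{W_l(0)-W^0_l}\le\eps$; it need not be aligned or balanced. For $0<\eta<\ell_0$ and $L\ge3$, set
\[
T_\eta=\inf\{t\ge0:\ \ell(t)\le\ell_0-\eta\},\qquad \tau_\eps=\frac{\eps^{-(L-2)}}{(L-2)\sigma}.
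\]
With $P_l=I-R_lR_l\T$, the weights entering and leaving the spare hidden directions have size
\[
\rho=\max_{0<l<L}\max\big\{\norm{P_lW_l},\ \norm{W_{l+1}P_l}\big\}.
\]

\begin{theorem}[Sharp speed--interference trade-off]\label{thm:tradeoff}
Assume A0, A1$'$, $L\ge3$ and a type-D item. Fix $0<\theta<1$ and $0<\eta<\ell_0$. There are $C,\eps_0>0$ such that (a) and (b) hold for every $0<\eps\le\eps_0$ and every $\eps$-perturbation with $T_\eta\le\theta\tau_\eps$.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] (Fast learning overwrites.) The flow converges to an exact fit, and $\rho(t)\le C\eps$ for all $t\ge0$. Some $z\in\spn V$ with $\norm{z}\le C$ acquires the new outcome, $\norm{f_\infty(z)-y}\le C\eps$, and
\[
\I(\infty)\ge s_k^2+1/C .
\]
\item[(b)] (Balanced networks.) If A1--A2 hold, then $\I(\infty)\ge\Phi(s_k)-C\eps$.
\item[(c)] (Both constants are optimal.) Under A3 there are $\eps$-perturbations with $T_\eta=\tau_\eps+O(1)$ and $\I\equiv0$. Under A1--A2 there are $\eps$-perturbations with $T_\eta=O(\ln(1/\eps))$ and $\I(\infty)=\Phi(s_k)+O(\eps^2)$.
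\end{enumerate}
\end{theorem}

The first example in (c) is the aligned path of \citet{bindra2026}. The theorem shows that it is asymptotically the fastest of all trajectories that preserve old knowledge. It also shows that the trade-off is a step. Under A0--A3, the least final interference compatible with the deadline $T_\eta\le\theta\tau_\eps$ tends to $\Phi(s_k)$ for every $0<\theta<1$, and to $0$ for every $\theta>1$. Since $\Phi(s_k)>2s_k^2$ for all $\sigma>0$, weakening the item does not remove the cost of fast learning.

\subsection{Item strength selects the lost mode}

We next determine what a typical perturbation does. Let $\lambda(s)$ be the positive root of
\begin{equation}\label{eq:lambda}
\lambda^2+s^{2-2/L}\lambda=\sigma^2s^{2-4/L},
\end{equation}
put $\lambda_j=\lambda(s_j)$, and let $r_{l,j}$ denote column $j$ of $R_l$.

\begin{theorem}[Exactly one mode is lost]\label{thm:mode}
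Assume A0--A2, $L\ge3$ and a type-D item. Suppose that $i$ is the unique maximiser of $\lambda_j$, and fix $0<\mu<\lambda_i$ with $\mu\ge\lambda_j$ for all $j\ne i$. Let $W(0)=W^0+\eps Z$, where $Z$ is fixed and
\[
\zeta:=\lambda_i\,r_{1,i}\T Z_1x+s_i^{1-2/L}\,y\T Z_Lr_{L-1,i}\ne0 .
\]
Then the following hold as $\eps\downarrow0$.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] (Time.) For each $0<\eta<\ell_0$, $T_\eta=\lambda_i^{-1}\ln(1/\eps)+O(1)$.
\item[(b)] (Endpoint.) The flow converges, $\I(\infty)\to\Phi(s_i)$, and
\begin{equation}\label{eq:end}
W_{L:1}(\infty)=\sum_{j\ne i}s_ju_jv_j\T+y\Big(x+\frac{\sgn\zeta}{q(s_i)}\,v_i\Big)\T+O\big(\eps^{1-\mu/\lambda_i}\big).
\end{equation}
\item[(c)] (Selection.) The rate $\lambda(s)$ increases strictly up to $s_*=(L-2)\sigma/\sqrt{L-1}$ and decreases strictly beyond it. For a given spectrum, the maximiser $i$ is unique for all but finitely many $\sigma$.
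\end{enumerate}
\end{theorem}

The condition $\zeta\ne0$ excludes one hyperplane, so it holds almost surely when $Z$ has a density. The perturbation then affects the limiting map only through a sign. Weak items erase the weakest mode, strong items erase the strongest, and intermediate items can erase a mode in the middle of the spectrum. For example, with $L=3$, $\sigma=2$ and $S=\mathrm{diag}(8,1,\frac18)$, the rates are approximately $0.94$, $1.56$ and $0.97$. In the limit, $v_2$ is mapped to $\pm y$, the other two modes are intact, and the interference is $5$.

\subsection{Replay does not remove the trade-off}

Rehearsal of old inputs $x_r\in\spn V$ with weights $\omega_r\ge0$ replaces $\ell$ by
\begin{equation}\label{eq:J}
J=\ell+\tfrac12\sum_r\omega_r\norm{f(x_r)-f^0(x_r)}^2 .
\end{equation}
Let $\Sigma=\sum_r\omega_rx_rx_r\T$. We continue to define $T_\eta$ through the item's loss $\ell$.

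\begin{proposition}[Replay]\label{prop:replay}
Assume A0, A1$'$, $L\ge3$ and a type-D item. Fix $0<\theta<1$ and run gradient flow on $J$.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] (Any replay set.) For each sufficiently small $\eta>0$ and all small $\eps$, every $\eps$-perturbation with $T_\eta\le\theta\tau_\eps$ has $\I(T_\eta)\ge s_k^2\,\eta/\ell_0-C\eps$.
\item[(b)] (Strong replay.) Suppose $\Sigma\succeq\kappa VV\T$ with $\kappa>\sigma^2/s_k^2$. For each $0<\eta<\ell_0$ and all small $\eps$, every $\eps$-perturbation has $T_\eta>\theta\tau_\eps$.
\end{enumerate}
\end{proposition}

The replay term vanishes along the aligned path, so under A3 the time in (b) is again optimal.

\section{Discussion}

We set out to follow the plasticity window past the first instant of learning. A nonempty window offers no lasting confinement. At the empty window of a doubly novel item, the spare units need time $\tau_\eps$ to grow, and anything learned sooner is stored in the old channels.

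\subsection{Relation to prior and recent work}

The window, the novelty types, the second-order expansion at the type-D saddle and the aligned path are due to \citet{bindra2026}. Their capacity bound (Theorem~S1) charges the energy of the weakest mode when a bottleneck is saturated. Theorem~\ref{thm:tradeoff} imposes a larger charge on fast learning even when spare units are plentiful. Exactly balanced flows preserve rank \citep{bah2022}, but a typical perturbation has full rank and is unbalanced, so that fact does not give the theorem. \citet{achour2024} classify strict and non-strict saddles of deep linear networks for full-rank data. \citet{hidekel2026} find low-rank forgetting in the tangent-kernel regime, whereas the rank-one loss in \eqref{eq:end} arises from a weight change of order one.

Several of our tools come from earlier work. Conservation of imbalance is due to \citet{arora2018} and \citet{du2018}. Its use to bound trajectories follows \citet{bah2022}, and convergence below the loss of the zero map is a single-item form of the deficiency-margin argument of \citet{arora2019}. \citet{shachaf2021} and \citet{kumar2022} combine balance with the constancy of the first layer on unseen inputs, as we do in Lemma~\ref{lem:end}. Escape along a leading eigenvector was analysed by \citet{li2021}. \citet{kumar2025a,kumar2025b} track the incoming and outgoing weights of unused units, after escape from the origin and during a long stay near a sparse saddle. At the type-D saddle the units already in use are themselves unstable. Lemma~\ref{lem:spare} handles this case uniformly over perturbations and yields the exact time constant.

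\subsection{Limitations}

All results concern one new item and squared loss. Theorem~\ref{thm:window} says which gradients are nonzero; it does not say that they are of comparable size. Finite steps and nonlinear units are covered only by Corollary~\ref{cor:ext}. The type-D results hold as $\eps\downarrow0$ with the network and item fixed, and their error constants are not uniform in depth or strength. Proposition~\ref{prop:B} is a sharp inequality, and a closed form for the multi-mode type-B endpoint remains open.

\subsection{Conclusion}

Under gradient flow on a single item, a deep linear network changes at every level or at none. At depth three or more, a doubly novel item is learned either no faster than along the aligned path, to leading order, or at the price of more than the energy of the weakest old mode. In balanced networks the second outcome is the typical one, and the strength of the item determines which mode is lost.

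\begin{thebibliography}{99}\small
\bibitem[Achour et~al.(2024)]{achour2024} Achour, E.~M., Malgouyres, F., \& Gerchinovitz, S. (2024). The loss landscape of deep linear neural networks: a second-order analysis. \emph{JMLR}, 25. arXiv:2107.13289.
\bibitem[Arora et~al.(2019)]{arora2019} Arora, S., Cohen, N., Golowich, N., \& Hu, W. (2019). A convergence analysis of gradient descent for deep linear neural networks. \emph{ICLR}.
\bibitem[Arora et~al.(2018)]{arora2018} Arora, S., Cohen, N., \& Hazan, E. (2018). On the optimization of deep networks: implicit acceleration by overparameterization. \emph{ICML}.
\bibitem[Bah et~al.(2022)]{bah2022} Bah, B., Rauhut, H., Terstiege, U., \& Westdickenberg, M. (2022). Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Information and Inference}, 11. arXiv:1910.05505.
\bibitem[Bindra and Panwar(2026)]{bindra2026} Bindra, J.~S., \& Panwar, S. (2026). Novelty geometry, plasticity locus, and interference in hierarchical neural networks. arXiv:2611.38623.
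\bibitem[Cordes(1987)]{cordes1987} Cordes, H.~O. (1987). \emph{Spectral Theory of Linear Differential Operators and Comparison Algebras}. Cambridge University Press.
\bibitem[Du et~al.(2018)]{du2018} Du, S.~S., Hu, W., \& Lee, J.~D. (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}.
\bibitem[Hidekel and Raviv(2026)]{hidekel2026} Hidekel, I.~N., \& Raviv, D. (2026). Catastrophic forgetting is low-rank: a function-space theory for continual adaptation. arXiv:2606.18024.
\bibitem[Jacot et~al.(2021)]{jacot2021} Jacot, A., Ged, F., \c{S}im\c{s}ek, B., Hongler, C., \& Gabriel, F. (2021). Saddle-to-saddle dynamics in deep linear networks: small initialization training, symmetry, and sparsity. arXiv:2106.15933.
\bibitem[Kumar and Haupt(2025a)]{kumar2025a} Kumar, A., \& Haupt, J. (2025a). Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. arXiv:2502.15952.
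\bibitem[Kumar and Haupt(2025b)]{kumar2025b} Kumar, A., \& Haupt, J. (2025b). Learning neural networks by neuron pursuit. arXiv:2509.12154.
\bibitem[Kumar et~al.(2022)]{kumar2022} Kumar, A., Raghunathan, A., Jones, R., Ma, T., \& Liang, P. (2022). Fine-tuning can distort pretrained features and underperform out-of-distribution. \emph{ICLR}. arXiv:2202.10054.
\bibitem[Li et~al.(2021)]{li2021} Li, Z., Luo, Y., \& Lyu, K. (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. \emph{ICLR}.
\bibitem[{\L}ojasiewicz(1963)]{loj1963} {\L}ojasiewicz, S. (1963). Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles} (pp.~87--89). CNRS.
\bibitem[McCloskey and Cohen(1989)]{mccloskey1989} McCloskey, M., \& Cohen, N.~J. (1989). Catastrophic interference in connectionist networks: the sequential learning problem. \emph{Psychology of Learning and Motivation}, 24, 109--165.
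\bibitem[Oja(1982)]{oja1982} Oja, E. (1982). Simplified neuron model as a principal component analyzer. \emph{Journal of Mathematical Biology}, 15, 267--273.
\bibitem[Rawal and DeWeese(2026)]{rawal2026} Rawal, D., \& DeWeese, M.~R. (2026). A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288.
\bibitem[Saxe et~al.(2014)]{saxe2014} Saxe, A.~M., McClelland, J.~L., \& Ganguli, S. (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. \emph{ICLR}.
\bibitem[Shachaf et~al.(2021)]{shachaf2021} Shachaf, G., Brutzkus, A., \& Globerson, A. (2021). A theoretical analysis of fine-tuning with linear teachers. \emph{NeurIPS}. arXiv:2107.01641.
\end{thebibliography}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\LARGE\textbf{Supplementary Information}}\end{center}

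\section{Proofs of the main results}

\subsection{Lemmas}

\begin{lemma}[Invariants and boundedness]\label{lem:bounded}
The flow \eqref{eq:flow} conserves $W_1(I-xx\T)$ and the imbalances $W_{l+1}\T W_{l+1}-W_lW_l\T$. Trajectories starting in a bounded set stay in a common bounded set for $t\ge0$. If the weights are bounded and the imbalances are $O(\eps)$, where $\eps\ge0$, then
\begin{equation}\label{eq:power}
W_{L:2}\T W_{L:2}=(W_1W_1\T)^{L-1}+O(\eps).
\end{equation}
\end{lemma}
\begin{proof}
We have $\dot W_1=\beta_1x\T$, and both $W_{l+1}\T W_{l+1}$ and $W_lW_l\T$ have derivative $\beta_lh_l\T+h_l\beta_l\T$. Equation \eqref{eq:power} follows by applying, for $l=L,\dots,2$,
\[
W_l\T(W_lW_l\T)^{L-l}W_l=(W_l\T W_l)^{L-l+1}=(W_{l-1}W_{l-1}\T)^{L-l+1}+O(\eps).
\]
It remains to bound the tuple $(h_1,W_2,\dots,W_L)$. Its imbalances are conserved, because $W_1W_1\T-h_1h_1\T$ is constant. Its product $f(x)$ is bounded, because $\ell$ decreases. If the tuple were unbounded along some sequence of trajectories and times, dividing by its norm and passing to a limit would give a nonzero balanced tuple with zero product. But in a balanced tuple all factors have Frobenius norm $\norm{h_1}$, and by \eqref{eq:power} the product has norm $\norm{h_1}^L$. This is a contradiction.
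\end{proof}

\begin{lemma}[Final phase]\label{lem:final}
Fix $\eta>0$ and a bounded set of initial weights for \eqref{eq:flow}. If $\ell(t_0)\le\ell_0-\eta$, then $\norm{e(t)}\le\sigma\exp(-c(t-t_0))$ for $t\ge t_0$, and $W(t)$ converges exponentially to an exact fit. If two trajectories $W,W'$ both satisfy this hypothesis at $t_0$, then $\norm{W(\infty)-W'(\infty)}\le C\norm{W(t_0)-W'(t_0)}$. The constants do not depend on $t_0$ or on the trajectories.
\end{lemma}
\begin{proof}
For $t\ge t_0$, $\norm{f(x)}\ge\sigma-\sqrt{\sigma^2-2\eta}>0$. By Lemma~\ref{lem:bounded}, $\norm{h_{L-1}}^2\ge c$, so $-\dot\ell\ge\norm{e}^2\norm{h_{L-1}}^2\ge2c\ell$. Convergence follows from $\norm{\dot W}\le C\norm{e}$.

Let $D=W-W'$, and let $B,B'$ be the Jacobians of $W\mapsto f(x)$ at the two points. By Taylor's formula, both $BD$ and $B'D$ equal $e'-e+O(\norm{D}^2)$. Hence
\[
\tfrac12\tfrac{d}{dt}\norm{D}^2=\ip{BD}{e}-\ip{B'D}{e'}\le-\norm{e-e'}^2+C(\norm{e}+\norm{e'})\norm{D}^2 .
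\]
The errors are integrable, so Gr\"onwall's inequality gives the claim.
\end{proof}

Gradient flow on the replay objective \eqref{eq:J}, which includes \eqref{eq:flow} as the case $\Sigma=0$, has the form
\begin{equation}\label{eq:general}
\dot W_l=W_{L:l+1}\T E\,W_{l-1:1}\T,\qquad E=ex\T-(W_{L:1}-W^0_{L:1})\Sigma .
\end{equation}
The function $\rho(t)$ is locally Lipschitz, and inequalities for $\dot\rho$ are understood almost everywhere.

\begin{lemma}[Growth of spare weights]\label{lem:spare}
Assume A0 and A1$'$. Along \eqref{eq:general}, $\dot\rho\le C\norm{E}\rho$ on any bounded set of weights. In a fixed neighbourhood of $W^0$,
\begin{equation}\label{eq:spare}
\dot\rho\le C\norm{\dot W}\,\rho+(1+C\rho)\norm{E}\,\rho^{L-1}.
\end{equation}
\end{lemma}
\begin{proof}
For $0\le a<b\le L$ put $M_{b,a}=W_{L:b+1}\T E\,W_{a:1}\T$, and let $m_d=\max_{b-a=d}\norm{M_{b,a}}$. Then $m_1\le\norm{\dot W}$ and $m_L=\norm{E}$. For $0<l<L$,
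\[
P_l\dot W_l=(W_{l+1}P_l)\T M_{l+1,l-1},\qquad \dot W_{l+1}P_l=M_{l+1,l-1}(P_lW_l)\T .
\]
Thus $\dot\rho\le m_2\rho$, which proves the first claim.

Near $W^0$ we show that
\begin{equation}\label{eq:three}
m_d\le Cm_{d-1}+(1+C\rho)\rho\,m_{d+1}\qquad(2\le d\le L-1).
\end{equation}
Let $M=M_{b,a}$ with $b-a=d$. If $a\ge1$, then
\[
MP_a=M_{b,a-1}(P_aW_a)\T,\qquad M_{b,a+1}=MR_a(W_{a+1}R_a)\T+MP_a(W_{a+1}P_a)\T .
\]
The first identity gives $\norm{MP_a}\le\rho m_{d+1}$. The matrix $W_{a+1}R_a$ is close to $R_{a+1}A_{a+1}$ and so has a bounded left inverse. The second identity therefore gives $\norm{MR_a}\le C(m_{d-1}+\rho^2m_{d+1})$. Adding the two bounds proves \eqref{eq:three} for $M$. If $a=0$, then $b<L$, and the same argument applies to
\[
P_bM=(W_{b+1}P_b)\T M_{b+1,a},\qquad M_{b-1,a}=(W_b\T R_b)R_b\T M+(P_bW_b)\T P_bM,
\]
since $W_b\T R_b$ is close to $R_{b-1}A_b\T$.

We now prove, downwards from $d=L$ to $d=2$, that
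\[
m_d\le C_dm_{d-1}+(1+C_d\rho)\rho^{L-d}\norm{E}.
\]
For $d=L$ this holds with $C_L=0$. For $d<L$, substitute the bound for $m_{d+1}$ into \eqref{eq:three}. The resulting coefficient of $m_d$ on the right is $O(\rho)$, so after shrinking the neighbourhood this term can be moved to the left at the cost of a factor $1+O(\rho)$. The case $d=2$, with $\dot\rho\le m_2\rho$, is \eqref{eq:spare}.
\end{proof}

\begin{lemma}[Plateau]\label{lem:plateau}
Assume A0, A1$'$, $L\ge3$ and a type-D item, and fix $0<\theta<1$. There are $\eta_0,\eps_0,C>0$ such that, for $0<\eps\le\eps_0$, the flow \eqref{eq:general} from any $\eps$-perturbation satisfies $\norm{W(t)-W^0}\le1$ and $\rho(t)\le C\eps$ for $0\le t\le\min(T_{\eta_0},\theta\tau_\eps)$.
\end{lemma}
\begin{proof}
We may assume the trajectory is not stationary, since $\rho(0)\le\eps$. The objective $J$ is a polynomial with $J(W^0)=\ell_0$. The gradient inequality for analytic functions \citep{loj1963} provides $0<\gamma<1$ and a neighbourhood of $W^0$ on which $|J-\ell_0|^{1-\gamma}\le C\norm{\nabla J}$. There the continuous function $\psi=\sgn(J-\ell_0)|J-\ell_0|^\gamma$ satisfies $-\dot\psi\ge c\norm{\dot W}$, except at the at most one time when $J=\ell_0$. For $t\le T_{\eta_0}$ we have $\ell_0-\eta_0\le\ell\le J\le\ell_0+C\eps$. While the trajectory remains in the neighbourhood, its length is therefore
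\[
\mathcal L(t):=\int_0^t\norm{\dot W}\le C(\eta_0^\gamma+\eps^\gamma).
\]
Given any small $\delta>0$, we can thus choose $\eta_0$ and $\eps_0$ so that, by continuity, $\mathcal L(t)\le\delta$ and $\norm{W(t)-W^0}\le\delta$ for all $t\le T_{\eta_0}$.

On this interval $\rho\le\delta$, and $\norm{E}\le\sigma+C\delta$ because $E=yx\T$ at $W^0$. Put $\tilde\rho=\rho\exp(-C\mathcal L)$, with $C$ from \eqref{eq:spare}. Then $\tilde\rho(0)\le\eps$ and $\dot{\tilde\rho}\le(1+C'\delta)\sigma\tilde\rho^{L-1}$, where $C'$ does not depend on $\delta$. Comparison with the corresponding equation gives
\[
\tilde\rho(t)\le\eps\big[1-(1+C'\delta)\,t/\tau_\eps\big]^{-1/(L-2)}
\]
as long as the bracket is positive. Choose $\delta$ with $(1+C'\delta)\theta<1$.
\end{proof}

\begin{lemma}[Endpoint]\label{lem:end}
Assume A0, A1$'$, $x\perp\spn V$ and $y\ne0$. Suppose that the flow \eqref{eq:flow} from an $\eps$-perturbation, with $\eps\ge0$ small, converges to an exact fit with $\rho(\infty)=O(\eps)$. Put $\xi=A_1^{-1}R_1\T W_1(\infty)x$.
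\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] We have $c\le\norm{\xi}\le C$ and $f_\infty(V\xi)=y+O(\eps)$.
\item[(b)] Under A1--A2, let $\Lambda=S^{2/L}$ and $G=\Lambda^{1/2}(I+\xi\xi\T)\Lambda^{1/2}$, and let $s_-$ and $s_+$ be the least and greatest $s_j$ with $\xi_j\ne0$. At the endpoint,
\[
W_{L:2}\T W_{L:2}=R_1G^{L-1}R_1\T+O(\eps),\qquad q(s_+)-O(\eps)\le\norm{\xi}\le q(s_-)+O(\eps).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $W_1(I-xx\T)$ is conserved and $P_1W_1(\infty)=O(\eps)$. Hence
\begin{equation}\label{eq:W1}
W_1(\infty)=R_1A_1(V\T+\xi x\T)+O(\eps).
\end{equation}
By Lemma~\ref{lem:bounded}, $\xi$ and all the weights are bounded. Equation \eqref{eq:W1} gives $W_1V\xi=W_1x+O(\eps)$, so $f_\infty(V\xi)=y+O(\eps)$. As $y\ne0$, this also bounds $\norm{\xi}$ below.

(b) The first formula follows from \eqref{eq:power} and \eqref{eq:W1} with $A_1=\Lambda^{1/2}$. With $p=\Lambda^{1/2}\xi$, it gives
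\[
\sigma^2=\norm{f_\infty(x)}^2=p\T(\Lambda+pp\T)^{L-1}p+O(\eps).
\]
When expanded, the main term is a sum of products of the moments $\xi\T\Lambda^n\xi$, $n\ge1$. It therefore lies between the values obtained on replacing $\Lambda$ by $s_-^{2/L}I$ and by $s_+^{2/L}I$. These values are $s_\pm^2\norm{\xi}^2(1+\norm{\xi}^2)^{L-1}$. The function $u\mapsto u(1+u)^{L-1}$ has derivative at least $1$ on $[0,\infty)$, so \eqref{eq:q} gives the bounds on $\norm{\xi}$.
\end{proof}

\subsection{The window and type B}

\begin{proof}[Proof of Theorem~\ref{thm:window}b]
Some level has zero onset gradient, so $g(0)=0$ by \eqref{eq:g}, and $\ell(0)=\ell_0-\frac12\norm{f(x)}^2\le\ell_0$. Another level has nonzero gradient, so $\ell(1)<\ell_0$. Lemma~\ref{lem:final} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
(a) The value $g_n(\alpha)$ of $g$ after $n$ steps of size $\alpha$ is a polynomial in $\alpha$. By the proof of Theorem~\ref{thm:window}a, there is $t>0$ with $g(t)\ne0$. Convergence of Euler's method gives $g_n(t/n)\to g(t)$, so $g_n$ is a nonzero polynomial for all $n\ge N$. Exclude the roots of these polynomials and use \eqref{eq:g}.

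(b) For ReLU, weights into or out of inactive units have zero gradient while the pattern is fixed, and the active units form a linear network obeying \eqref{eq:flow}. For leaky ReLU, let $D_l$ be the invertible diagonal matrix of slopes, with $D_L=I$. The matrices $D_lW_l$ form a linear network obeying the flow with $\Gamma_l=D_l^2$. The proof of Theorem~\ref{thm:window}a covers both cases.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:B}]
The onset window is $\{1\}$, so the flow reaches an exact fit by Theorem~\ref{thm:window}b. Lemma~\ref{lem:spare} gives $\rho\equiv0$, so Lemma~\ref{lem:end} applies with $\eps=0$.

If $u_j\T y=0$, put $O_l=I-2r_{l,j}r_{l,j}\T$. The isometry $W_l\mapsto O_lW_lO_{l-1}$ preserves $\ell$ and fixes $W^0$, so it fixes the whole trajectory. Thus $O_1W_1x=W_1x$, that is, $\xi_j=0$. Since $q$ is decreasing, $\norm{\xi}\ge q(s)$.

For $b\in\R^k$ we have $\norm{f_\infty(Vb)}=\norm{G^{(L-1)/2}\Lambda^{1/2}b}$ and $\norm{f^0(Vb)}=\norm{\Lambda^{L/2}b}$. The inequality of \citet{cordes1987} states, equivalently, that $\norm{A^nB^n}\ge\norm{AB}^n$ for positive definite $A,B$ and $n\ge1$. The largest ratio of the two output norms is therefore
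\[
\norm{G^{(L-1)/2}\Lambda^{-(L-1)/2}}\ge\norm{G^{1/2}\Lambda^{-1/2}}^{L-1}=(1+\norm{\xi}^2)^{(L-1)/2}.
\]
For a single mode, $G$ is diagonal and $\norm{\xi}=q(s)$, so equality holds.
\end{proof}

\subsection{The type-D saddle}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
(a), (b) Decreasing $\eta$ can only decrease $T_\eta$, so we may assume $\eta\le\eta_0$. Lemma~\ref{lem:plateau} gives $\rho\le C\eps$ on $[0,T_\eta]$. By Lemma~\ref{lem:final}, the flow converges to an exact fit and $\int_{T_\eta}^\infty\norm{e}\le C$. Since $\norm{E}=\norm{e}$, the first bound of Lemma~\ref{lem:spare} extends $\rho\le C\eps$ to all times. Apply Lemma~\ref{lem:end} and set $z=V\xi$. The old output $f^0(z)=US\xi$ is orthogonal to $y$, so
\[
\I(\infty)\ge\frac{\sigma^2+\norm{S\xi}^2}{\norm{\xi}^2}-C\eps\ge s_k^2+\frac{\sigma^2}{\norm{\xi}^2}-C\eps .
\]
The bound $\norm{\xi}\le C$ gives (a). Under A1--A2, $\norm{\xi}\le q(s_k)+C\eps$ gives (b).

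(c) Let $b_0=x$ and $b_L=y/\sigma$, and use A3 to choose unit vectors $b_l\perp\spn R_l$ for $0<l<L$. At $W_l=W_l^0+a\,b_lb_{l-1}\T$ we have $h_l=a^lb_l$, $\beta_l=a^{L-l}(\sigma-a^L)b_l$ and $\I=0$. The family is thus invariant, with $\dot a=a^{L-1}(\sigma-a^L)$. Start at $a=\eps$, and let $a_\eta^L=\sigma-\sqrt{\sigma^2-2\eta}$. Then
\[
T_\eta=\int_\eps^{a_\eta}\Big(\frac{1}{\sigma a^{L-1}}+\frac{a}{\sigma(\sigma-a^L)}\Big)da=\tau_\eps+O(1).
\]
The second example is Step~3 of the next proof, with $i=k$ and $\norm{Y}=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mode}]
\emph{Step 1: linearisation.} Write $X=W-W^0$, $\pi_j=r_{1,j}\T X_1x$ and $\chi_j=y\T X_Lr_{L-1,j}/\sigma$. These $2k$ linear forms are orthonormal. Since $W_1^0x=0$ and $y\T W_L^0=0$,
\begin{align*}
\ell&=\ell_0+\tfrac12\norm{W^0_{L:2}X_1x}^2-y\T X_LW^0_{L-1:2}X_1x+O(\norm{X}^3)\\
&=\ell_0+\sum_j\Big(\tfrac12s_j^{2-2/L}\pi_j^2-\sigma s_j^{1-2/L}\pi_j\chi_j\Big)+O(\norm{X}^3).
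\end{align*}
The positive eigenvalues of $H=-\nabla^2\ell(W^0)$ are therefore $\lambda_1,\dots,\lambda_k$. The unstable eigenvector of mode $j$ has $(\pi_j,\chi_j)=(\lambda_j,\sigma s_j^{1-2/L})$, and for $j=i$ its inner product with $Z$ is $\zeta$. The flow reads $\dot X=HX+\mathcal N(X)$, where $\mathcal N(0)=0$ and, on the unit ball,
\begin{equation}\label{eq:N}
\norm{\mathcal N(X)-\mathcal N(X')}\le C(\norm{X}+\norm{X'})\norm{X-X'}.
\end{equation}

\emph{Step 2: initial growth.} Suppose that $X(0)=\eps Z'\ne0$ lies in a linear subspace that is invariant under the flow and on which $H\preceq\lambda I$, with $\lambda>0$. Put $t_1=\lambda^{-1}\ln(\delta/\eps)$. As long as $\norm{X(t)}\le2\norm{Z'}\eps\exp(\lambda t)$, variation of constants gives
\begin{equation}\label{eq:growth}
\norm{X(t)-\eps\exp(tH)Z'}\le C\int_0^t\exp(\lambda(t-u))\,\eps^2\exp(2\lambda u)\,du\le C\eps^2\exp(2\lambda t).
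\end{equation}
For small fixed $\delta$, this strictly improves the assumed bound on $[0,t_1]$. Both estimates therefore hold on all of that interval.

\emph{Step 3: single-mode trajectories.} In this step $i$ may be any mode. Let $Y$ be a nonzero multiple of its unstable eigenvector, and let $\bar W$ be the flow from $W^0+\eps Y$. With $a=s_i^{1/L}$, consider the affine family
\begin{gather*}
W_1=W_1^0+p\,r_{1,i}x\T,\qquad W_l=W_l^0+(a_l-a)r_{l,i}r_{l-1,i}\T\quad(1<l<L),\\
W_L=W_L^0+(w-au_i)r_{L-1,i}\T,\qquad w\in\spn(u_i,y),
\end{gather*}
with real $p$ and $a_l$. It contains $W^0$ and $\bar W(0)$. On it,
\begin{equation}\label{eq:map}
W_{L:1}=\sum_{j\ne i}s_ju_jv_j\T+a_2\cdots a_{L-1}\,w\,(px+av_i)\T .
\end{equation}
Hence $e\in\spn(u_i,y)$, and $h_l$ and $\beta_l$ are multiples of $r_{l,i}$ for $0<l<L$. The family is thus invariant. By Step~1, $H\preceq\lambda_iI$ along it.

Step~2 with $\lambda=\lambda_i$ gives $\bar W(t_1)=W^0+\delta Y+O(\delta^2)$. For small $\delta$, it follows that $p(t_1)$ has the sign of $\pi_i(Y)$ and that
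\begin{equation}\label{eq:drop}
\ell(\bar W(t_1))\le\ell_0-\tfrac14\lambda_i\delta^2\norm{Y}^2 .
\end{equation}
By Lemma~\ref{lem:final}, $\bar W$ converges to an exact fit and $T_\eta\le t_1+O(1)$. After $t_1$ we have $\ell<\ell_0$, so $f(x)\ne0$ and $p$ keeps its sign.

By \eqref{eq:g}, the quantities $p^2$, $a_l^2$ and $\norm{w}^2$ have the same derivative. Initially $p=O(\eps)$, $a_l=a$ and $\norm{w}^2=a^2+O(\eps^2)$, because $y\perp u_i$. At the endpoint, therefore, $\sigma^2=p^2(a^2+p^2)^{L-1}+O(\eps^2)$, so $|p|=a\,q(s_i)+O(\eps^2)$. Substituting $p\,a_2\cdots a_{L-1}w=y$ into \eqref{eq:map} gives \eqref{eq:end} for $\bar W$, with sign $\sgn\pi_i(Y)$ and error $O(\eps^2)$. On $\spn V$ the change of the map is $(\pm y/q(s_i)-s_iu_i)v_i\T+O(\eps^2)$, so $\I(\infty)=\Phi(s_i)+O(\eps^2)$.

\emph{Step 4: general perturbations.} Now let $i$ be the maximiser and $Y$ the orthogonal projection of $Z$ onto its unstable eigenvector, so that $\sgn\pi_i(Y)=\sgn\zeta$. Step~2 applies to $W$ in the whole weight space, with $\lambda=\lambda_i$. The difference $D=W-\bar W$ starts at $\eps(Z-Y)$, in the subspace on which $H\preceq\mu I$. By \eqref{eq:N}, for $t\le t_1$,
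\begin{align*}
\norm{D(t)}&\le\norm{Z}\eps\exp(\mu t)+C\int_0^t\exp(\lambda_i(t-u))\,\eps\exp(\lambda_iu)\norm{D(u)}\,du\\
&\le\norm{Z}\eps\exp(\mu t)+C\delta\int_0^t\norm{D(u)}\,du,
\end{align*}
with $C$ independent of $\delta$. Take $C\delta\le\mu/2$. Multiplying by $\exp(-\mu t)$ and taking the supremum gives $\norm{D(t)}\le2\norm{Z}\eps\exp(\mu t)$, so $D(t_1)=O(\eps^{1-\mu/\lambda_i})$. By \eqref{eq:drop}, both trajectories have loss at most $\ell_0-\frac18\lambda_i\delta^2\norm{Y}^2$ at $t_1$ once $\eps$ is small. Lemma~\ref{lem:final} gives convergence, $D(\infty)=O(\eps^{1-\mu/\lambda_i})$ and $T_\eta\le t_1+O(1)$. This proves (b). On $[0,t_1]$ we have $\ell\ge\ell_0-C\delta^2$, so $T_\eta\ge t_1$ if $\delta$ is small. This proves (a).

\emph{Step 5: selection.} Put $a=s^{1/L}$ and $\nu=a^2\lambda/\sigma^2$. Equation \eqref{eq:lambda} becomes $\sigma^2\nu^2/s^2+\nu=1$, so $\nu$ increases strictly from $0$ to $1$ with $s$. Differentiating \eqref{eq:lambda} gives
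\[
(2\lambda+a^{2L-2})\frac{d\lambda}{da}=2\sigma^2a^{2L-5}\big[(L-2)-(L-1)\nu\big].
\]
The sign changes once, at $\nu=(L-2)/(L-1)$, where $s=s_*$. Finally, \eqref{eq:lambda} can be written $\sigma^2=\lambda^2a^{4-2L}+\lambda a^2$. If two distinct values of $a$ share a rate $\lambda>0$, subtracting their equations determines $\lambda$ and hence $\sigma$. Each pair of modes therefore ties for at most one strength.
\end{proof}

\subsection{Replay}

\begin{proof}[Proof of Proposition~\ref{prop:replay}]
(a) Take $\eta\le\eta_0$ and work at time $T_\eta$. By Lemma~\ref{lem:plateau}, the weights are bounded and $\rho\le C\eps$. Let $\Pi$ be the orthogonal projector onto a $k$-dimensional subspace containing the range of $W_LR_{L-1}$. Then $\norm{(I-\Pi)W_{L:1}}\le C\eps$. Applying $I-\Pi$ to the new error and to the change of the old outputs gives
\[
2\eta=\sigma^2-\norm{e}^2\le\norm{\Pi y}^2+C\eps,\qquad \sqrt{\I}\ge s_k\norm{(I-\Pi)UU\T}-C\eps .
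\]
The projectors $\Pi$ and $UU\T$ have equal rank, so $\norm{(I-\Pi)UU\T}=\norm{\Pi(I-UU\T)}$, both being the sine of the largest principal angle. Since $y\perp\spn U$, this norm is at least $\norm{\Pi y}/\sigma$. Hence $\I\ge2\eta s_k^2/\sigma^2-C\eps$.

(b) We may assume $\eta\le\eta_0$. If $T_\eta\le\theta\tau_\eps$, then (a) gives
\[
J(T_\eta)\ge\ell_0-\eta+\tfrac\kappa2\,\I(T_\eta)\ge\ell_0+\eta\Big(\frac{\kappa s_k^2}{\sigma^2}-1\Big)-C\eps .
\]
For small $\eps$ this contradicts $J(T_\eta)\le J(0)\le\ell_0+C\eps$.
\end{proof}

\end{document}
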